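# Deficient Transverse Coordinates for Orbital Stabilization of Underactuated Mechanical Systems: Constructions and Sharp Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transverse-linearization controllers for a mechanical system with $n$ degrees of freedom feed back $2n-1$ minimal, or $2n$ excessive, transverse coordinates. We ask how many of these are needed by a feedback that has neither memory nor a clock. We consider analytic single-input systems and periodic motions that trace an embedded loop in the measured variables, under controllability and observability assumptions. If one explicit coupling term is not identically zero, then three measured states give local exponential orbital stability at any prescribed rate, for every $n$. Under a sign condition, the position and velocity of the actuated joint are enough. If only positions are measured, friction limits the rate, and we give conditions under which two positions approach this limit. As an application, an inverted pendulum with any number of links can be held in arbitrarily small upright oscillations by a force depending only on the position and velocity of its cart. This is impossible for slow periodic motions in which the cart never reverses, and for those of nonconstant speed none of the three measurements can be dropped.

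**Keywords:** Underactuated mechanical systems, orbital stabilization, transverse coordinates, static output feedback.

## I. Introduction

This paper concerns periodic motions of the Euler–Lagrange system

$$
M(q)\ddot q+C(q,\dot q)\dot q+F(q)\dot q+G(q)=e_1u, \tag{1}
$$

where $q\in\mathbb R^n$, $n\ge2$ and $u\in\mathbb R$. The inertia matrix $M$ is positive definite, $C\dot q$ collects the associated Coriolis and centrifugal forces, $F$ models friction, and $G$ is the gradient of a potential. All data are real analytic. Any constant nonzero input vector can be brought to $e_1$ by a linear change of coordinates. If the model is periodic in $q_1$, as for a revolute joint or a cart on a closed track, then $q_1$ may be taken modulo a period.

The standard way to stabilize a periodic orbit of (1) is to construct $2n-1$ independent functions vanishing on it and to stabilize their linearized dynamics [2], [3]. Sætre, Shiriaev, Pchelkin and Chemori [1] replace these functions by $2n$ *excessive* coordinates: the difference between the state and its projection onto the orbit. They also allow the projection operator to depend on velocities. In their cart-pendulum example it uses only the position and velocity of one joint.

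Their feedback nevertheless requires the whole state, as do the related designs in [4]–[6]. Their example therefore raises a question: *if two measured states locate the system along the orbit, can the same two states stabilize it?* Two measurements supply the phase and only one transverse coordinate, however large $n$ is. We call such a set of coordinates *deficient*.

The closest earlier work is of two kinds. Hamed and Gregg [7] search numerically for orbitally stabilizing controllers with restricted measurements. For equilibria of linear systems, Brockett [8] asked when a time-varying memoryless output gain can stabilize; conditions appear in [9]–[11], and a recent design with delayed outputs in [12]. Those controllers use a clock or a memory. In our problem the closed loop is autonomous, the linearization is time-varying, and the orbit fixes the period of the gain. We are not aware of earlier general results of this kind for orbital stabilization in which the number of measured states is independent of $n$.

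The first three results below assume that the measurements embed the orbit and that the controllability and observability conditions of Section II hold.

- The states $(q_1,\dot q_1,q_2)$ give any decay rate, provided an explicit coupling term is not identically zero (Theorem 1).
- The states $(q_1,\dot q_1)$ give any decay rate under a sign condition. For $n=2$, a nondegeneracy condition at two reversals of $q_1$ can replace it (Theorem 2).
- For $(q_1,q_2)$, under the same coupling condition, the supremum of the decay rates is exactly the mean of $\operatorname{tr}(M^{-1}F)/(2n-1)$. No position feedback does better (Theorem 3).
- For the $N$-link inverted pendulum, cart measurements stabilize explicit small reversing motions, but no sufficiently slow non-reversing motion with a given velocity profile (Theorem 4). They also stabilize the oscillations considered in [1] (Theorem 5).

Several tools are borrowed. Impulsive gains for periodic systems go back to Brunovský [13]; see also [14]. Enlarging a family of transition matrices by limits is the saturation method of Jurdjevic and Kupka [15]. The alternative between the special linear and symplectic groups for rank-one feedback appears in [16]. Trace and positivity obstructions are familiar from Brockett's problem [9]. The mechanism particular to orbits is that a reversal of the measured joint can remove the positivity obstruction.

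Sections II and III introduce the coordinates and their linearization. Section IV states the stabilization results and Section V the lower bounds. Section VI treats pendulums on a cart. The longer proofs are in the Appendix.

## II. Deficient Transverse Coordinates

Write $\mathbf x=(q,\dot q)$. A *motion* is an analytic $T$-periodic solution $(\mathbf x_*,u_*)$ of (1) with $\dot{\mathbf x}_*\neq0$ everywhere. Let $y$ be a list of $p$ components of $\mathbf x$. We say that $y$ *resolves* the motion if $t\mapsto y_*(t)$ is an embedding of $\mathbb R/T\mathbb Z$.

A feedback $u=U(y)$ is *admissible* if it is $C^1$ near the curve $y_*$ and $U(y_*(t))=u_*(t)$. The orbit is exponentially stable exactly when its $2n-1$ nontrivial Floquet multipliers lie in the open unit disc [17]. Define

$$
\varrho(y):=\inf_{U\ \text{admissible}}\ \max\{|\mu|:\ \mu\text{ is a nontrivial multiplier}\},
$$

with $\inf\emptyset=\infty$. Exponential stabilization from $y$ is thus possible if and only if $\varrho(y)<1$. Every decay rate is achievable if and only if $\varrho(y)=0$.

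The variational equation along the motion,

$$
\delta\dot{\mathbf x}=A(t)\,\delta\mathbf x+B(t)\,\delta u, \tag{2}
$$

has the solution $(\dot{\mathbf x}_*,\dot u_*)$. The gradient $D(t)$ of an admissible feedback at $y_*(t)$ satisfies

$$
D(t)\,\dot y_*(t)=\dot u_*(t). \tag{3}
$$

For any $D$ satisfying (3), equation (2) with $\delta u=D\,\delta y$ induces a linear system on the quotient $\mathbb R^{2n}/\mathbb R\dot{\mathbf x}_*(t)$. We call its transition map over one period the *transverse monodromy*. Its eigenvalues are the nontrivial multipliers.

If $y$ resolves the motion, let $s=P(y)$ be the phase of the point of the curve $y_*$ nearest to $y$. This is a smooth projection operator near the curve. We use the control law

$$
u=u_*(s)+D(s)\,\big(y-y_*(s)\big),\qquad s=P(y). \tag{4}
$$

It has the form proposed in [1], but involves only $p$ of the excessive coordinates, of which $p-1$ are independent along the orbit.

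**Lemma 1.** *Let $y$ resolve the motion. Let $\mathcal M$ be a limit of transverse monodromies of integrable $T$-periodic gains satisfying (3). Then $\mathcal M$ is a limit of transverse monodromies of smooth admissible laws (4). In particular, $\varrho(y)$ is at most the spectral radius of $\mathcal M$.*

*Proof.* For smooth $D$ satisfying (3), the gradient of (4) on the orbit is $D+(\dot u_*-D\dot y_*)\,\mathrm dP=D$. The solutions of (3) are

$$
D=D_0+E\Big(I-\frac{\dot y_*\dot y_*^{\mathsf T}}{|\dot y_*|^2}\Big),\qquad D_0:=\frac{\dot u_*\dot y_*^{\mathsf T}}{|\dot y_*|^2},
$$

with $E$ arbitrary. Approximate $E$ in $L^1$ by smooth periodic functions, and use the continuity of transition matrices in the $L^1$ norm of the coefficients. ∎

We will use the following conditions.

- **(C)** No nonzero solution of $\dot\lambda=-\lambda A$ satisfies both $\lambda B\equiv0$ and $\lambda\dot{\mathbf x}_*\equiv0$.
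- **(O1)** No nonzero solution of (2) with $\delta u\equiv0$ has $\delta q_1\equiv0$.
- **(O2)** Every solution of (2) with $(\delta q_1,\delta q_2,\delta u)=\vartheta(t)\,(\dot q_{1*},\dot q_{2*},\dot u_*)$ for a scalar function $\vartheta$ is a constant multiple of $(\dot{\mathbf x}_*,\dot u_*)$.

Condition (C) is controllability of the transverse linearization. The other two express observability from $q_1$ and transverse observability from $(q_1,q_2)$. We use (O2) only when $(q_1,q_2)$ resolves the motion. By analyticity, each condition is then unchanged if its identities are imposed only on a subinterval.

**Remark 1.** If $F=0$, then (O1) implies (C). In canonical coordinates the unforced equation (2) is Hamiltonian, so every adjoint solution $\lambda$ is the symplectic pairing with an unforced solution $\delta\mathbf x$. For this pair, $\lambda B=\pm\delta q_1$.

## III. Deriving the Transverse Linearization

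If $p=2$ and $y$ resolves the motion, the solutions of (3) give $\delta u=D_0\,\delta y+k(t)\sigma$, where

$$
\sigma:=\dot y_{1*}\,\delta y_2-\dot y_{2*}\,\delta y_1
$$

is the one available transverse coordinate. The system on the quotient then takes the form

$$
\dot\eta=A_\perp(t)\eta+b(t)v,\qquad \sigma=c(t)\eta,\qquad v=k(t)\sigma, \tag{5}
$$

with a single free gain $k$.

When $\dot q_1$ is measured, a more explicit form is available. Let $z=(q_2,\dots,q_n,p_2,\dots,p_n)$, where $p_j=(M\dot q)_j$. Then $(q_1,\dot q_1,z)$ are state coordinates, in which (1) reads

$$
\ddot q_1=a(q_1,\dot q_1,z,u),\qquad \dot z=f(q_1,\dot q_1,z).
$$

Subscripts $v$, $z$, $u$ denote partial derivatives with respect to $\dot q_1$, $z$, $u$ along the motion. Note that $a_u=(M^{-1})_{11}>0$. Let $Z(t,\tau)$ be the transition matrix of $f_z$, which describes the passive joints when $q_1(t)$ is prescribed. Put

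$$
\begin{aligned}
&\nu:=\dot q_{1*},\qquad \psi:=f_v\nu-\dot z_*,\qquad h(t,\tau):=a_z(t)Z(t,\tau)\psi(\tau),\\
&\chi(t):=h(t,t),\qquad w:=(M^{-1})_{21}\,\dot q_{1*}-(M^{-1})_{11}\,\dot q_{2*}.
\end{aligned} \tag{6}
$$

**Proposition 1.** *On an interval where $\nu\ne0$, the quantities*

$$
\sigma=\nu\,\delta\dot q_1-\dot\nu\,\delta q_1,\qquad \zeta=\delta z-\dot z_*\,\delta q_1/\nu
$$

*are coordinates on the quotient. If $\delta u=D_1\delta q_1+D_2\delta\dot q_1+D_3\delta q_2$ and $D$ satisfies (3), then*

$$
\begin{aligned}
\dot\sigma&=(a_v+a_uD_2)\,\sigma+\nu\,(a_z+a_uD_3e_1^{\mathsf T})\,\zeta,\\
\dot\zeta&=f_z\zeta+\nu^{-2}\psi\,\sigma .
\end{aligned} \tag{7}
$$

*Moreover, $a_ue_1^{\mathsf T}\psi=w$. As $t$ ranges over any subinterval, the vectors $Z(t_0,t)\psi(t)$ span $\mathbb R^{2n-2}$ if (C) holds, and the rows $a_z(t)Z(t,t_0)$ span its dual if (O1) holds.*

The proof is in Appendix A. In (7), the gains $D_2$ and $D_3$ can be chosen freely, since (3) can be solved for $D_1$. When $q_2$ is not measured, $D_3=0$.

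## IV. Stabilization of the Transverse Dynamics

The next lemma describes what a single scalar gain can do on a fixed, arbitrarily short interval.

**Lemma 2.** *Let $\beta:J\to\mathbb R^m$ and $\gamma:J\to\mathbb R^{1\times m}$ be analytic on a compact interval $J$, with values spanning $\mathbb R^m$ and its dual. For each system below, let $\mathcal R_J$ be the closure of the set of transition matrices over $J$, as $\kappa$ ranges over integrable functions.*

*(i) For*
$$\dot\sigma=\kappa\sigma+\gamma\zeta,\qquad\dot\zeta=\beta\sigma,$$
*no nonzero polynomial vanishes on $\mathcal R_J$. If $\gamma\beta<0$ on $J$, then $\mathcal R_J$ contains every matrix with positive determinant.*

*(ii) For*
$$\dot\sigma_1=e\,\sigma_2,\qquad\dot\sigma_2=\kappa\sigma_1+\gamma\zeta,\qquad\dot\zeta=\beta\sigma_1,$$
*with $e(t)>0$ analytic and $m$ odd, $\mathcal R_J=\mathrm{SL}_{m+2}(\mathbb R)$.*

The proof is in Appendix B. Part (i) yields the two main stabilization results.

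**Theorem 1 (Three measurements).** *Suppose that $(q_1,\dot q_1,q_2)$ resolves the motion, that (C) and (O1) hold, and that $w\not\equiv0$. Then $\varrho(q_1,\dot q_1,q_2)=0$.*

**Theorem 2 (One joint).** *Suppose that $(q_1,\dot q_1)$ resolves the motion and that (C) and (O1) hold. Then $\varrho(q_1,\dot q_1)=0$ in each of the following cases.*

*(a) $\nu\chi<0$ at some time. In particular, this holds if $a_z\dot z_*\neq0$ at some zero of $\nu$.*

*(b) $n=2$, and $\nu$ has two distinct zeros modulo $T$, at both of which $\dot z_*\ne0$.*

Both theorems are proved in Appendix C. The test in (a) has a simple meaning: at a moment when the actuated joint reverses, the motion of the passive state must contribute to the rate of change of that joint's acceleration.

## V. On the Limits of Deficient Coordinates

We now identify the best achievable rate in two situations where it is limited. The first concerns feedback without velocity measurements.

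**Theorem 3 (Positions only).** *For every motion and every list $y$ of configuration variables,*

$$
\varrho(y)\ \ge\ \exp\Big(-\frac1{2n-1}\int_0^T\operatorname{tr}\big(M^{-1}F\big)(q_*(t))\,dt\Big). \tag{8}
$$

*Equality holds for $y=(q_1,q_2)$ if this pair resolves the motion, (C) and (O2) hold, and $w\not\equiv0$.*

Inequality (8) is a consequence of Liouville's formula. The new part is its sharpness: under these hypotheses, measuring the remaining $n-2$ positions cannot improve the rate.

The second situation shows that the hypotheses common to both cases of Theorem 2 are not sufficient by themselves; an instance is given in Theorem 4(b).

**Proposition 2 (No reversal).** *Suppose that $(q_1,\dot q_1)$ resolves the motion and that $\nu>0$, so that $q_1$ is taken modulo a period. Let $\mu$ be the spectral radius of $Z(T,0)$. If $h(t,\tau)\ge c_0\,\mu^{(t-\tau)/T}$ for some $c_0>0$ and all $t\ge\tau$, then $\varrho(q_1,\dot q_1)=\mu$.*

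In this case, no feedback from the actuated joint does better than prescribing that joint's motion. Both statements are proved in Appendix D.

## VI. Example: Upright Motions of Pendulums on a Cart

### A. Any number of links

Consider a frictionless planar chain of $N\ge1$ massless links of lengths $l_i>0$, with point masses $m_i>0$ at their ends, on a cart of mass $m_0>0$. Let $q=(x,\theta_1,\dots,\theta_N)$, where $x$ is the cart position and the angles are measured from the upward vertical.

Put $\xi_0=x$, $\xi_i=\xi_{i-1}+l_i\theta_i$ and $K_i=g\sum_{j\ge i}m_j/l_i$. The linearization at the upright equilibrium is

$$
m_0\ddot x=u-K_1(\xi_1-x),\qquad
m_i\ddot\xi_i=K_i(\xi_i-\xi_{i-1})-K_{i+1}(\xi_{i+1}-\xi_i),
$$

where the last term is absent for $i=N$. After mass normalization, the matrix acting on $(\xi_1,\dots,\xi_N)$ is positive definite and tridiagonal, with nonzero off-diagonal entries. Its eigenvalues $s_1^2<\dots<s_N^2$ are therefore simple, and its eigenvectors have nonzero first entries. Suitably scaled modal coordinates $\phi_j$ give

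$$
\ddot\phi_j=s_j^2\phi_j-x,\qquad
\ddot x=\frac{u+K_1x}{m_0}-\sum_{j=1}^N r_j\phi_j,\qquad s_j,r_j>0, \tag{9}
$$

where $\sum_j r_j\phi_j=K_1\xi_1/m_0$.

No $C^1$ law $u=U(x,\dot x)$ stabilizes this equilibrium. Indeed, the characteristic equation has the form $s^2+k_2s+k_1=\sum_j r_j/(s^2-s_j^2)$, which always has a real root $s>s_N$.

Now let $\bar\nu$ be a nonconstant analytic $T$-periodic function, and prescribe $\dot x_*=\varepsilon\bar\nu$. The passive dynamics do not involve $x$ and are hyperbolic at the upright position. By the implicit function theorem, they have a unique small $T$-periodic solution for small $\varepsilon$, analytic in $(t,\varepsilon)$. This defines a motion. If $\bar\nu>0$, we take $x$ modulo $\varepsilon\int_0^T\bar\nu\,dt$. Put

$$
\bar\chi(t):=\sum_{j=1}^N\frac{r_j}{2s_j}\int_{-\infty}^{\infty}e^{-s_j|t-\tau|}\,\bar\nu(\tau)\,d\tau .
$$

**Theorem 4.** *Fix $N$, the masses, the lengths and $\bar\nu$. The following hold for the nonlinear system and all sufficiently small $\varepsilon>0$.*

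*(a) Let $\bar\nu$ have zero mean and exactly two zeros per period, both simple. Then $\varrho(x,\dot x,\theta_1)=0$. If $\bar\chi\ne0$ at one of these zeros, then also $\varrho(x,\dot x)=0$. The profile*
$$\bar\nu(t)=\sin t+\tfrac12\cos2t$$
*satisfies all these conditions for every $N$ and all masses and lengths.*

*(b) Let $\bar\nu>0$. Then $\varrho(x,\dot x,\theta_1)=0$, whereas*

$$
\varrho(x,\dot x)=e^{s_NT}+o(1)>1\quad(\varepsilon\to0),\qquad \varrho(x,\theta_1)\ge1,\qquad\varrho(\dot x,\theta_1)\ge1 .
$$

Part (a) balances an arbitrarily long chain without measuring any of its angles. Part (b) shows that none of the three measurements in Theorem 1 can be removed in general.

### B. One link and large amplitudes

The example in [1] is

$$
2\ddot x+\ddot\theta\cos\theta-\dot\theta^2\sin\theta=u,\qquad \ddot\theta+\ddot x\cos\theta-g\sin\theta=0. \tag{10}
$$

For this system, neither small amplitude nor a sign condition is needed.

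**Theorem 5.** *Every motion of (10) in $\mathbb R^4$ that satisfies $|\theta_*|<\pi/2$ and is resolved by $(x,\dot x)$ has $\varrho(x,\dot x)=0$.*

Theorems 4 and 5 are proved in Appendix E.

The oscillations of [1] satisfy $x=-1.5\sin\theta$. For an amplitude $a_2\in(0,\pi/2)$ with $1.5\cos^2a_2>1$, they obey

$$
\dot\theta^2=\frac{2g(\cos\theta-\cos a_2)}{1.5\cos^2\theta-1}.
$$

This is an embedded loop, and $(\theta,\dot\theta)\mapsto(x,\dot x)$ is a diffeomorphism onto its image for $|\theta|<\pi/2$. Theorem 5 therefore covers both amplitudes used in [1], $a_2=0.1129$ and $a_2=0.5$.

**Remark 2.** Theorem 3 applies to (10) with pivot friction $d\dot\theta$, $d>0$, and the small motion with $x_*=\varepsilon\cos t$. Here $\theta_*=-\varepsilon\operatorname{Re}\big(e^{it}/(1+g-id)\big)+O(\varepsilon^2)$. Thus $q_*/\varepsilon$ is close to a nondegenerate ellipse, $(x,\theta)$ resolves the motion, and $w\ne0$ where $\dot x_*=0$. Condition (C) persists from controllability at the equilibrium.

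To check (O2), substitute $(\delta q,\delta u)=\vartheta\,(\dot q_*,\dot u_*)$ in (2). This gives

$$
\ddot\vartheta\,\dot q_*+\dot\vartheta\,\big(2\ddot q_*+M^{-1}(2C+F)\dot q_*\big)=0 .
$$

Where $\dot\theta_*=0$, the two vectors are $\dot q_*$ and $2\ddot q_*$, which are independent for small $\varepsilon$. By analyticity, $\vartheta$ is constant. Hence the supremum of the decay rates under $u=U(x,\theta)$ is the mean of $2d/\big(3(1+\sin^2\theta_*)\big)$.

## VII. Concluding Remarks and Future Work

Under the stated conditions, the $2n$ excessive coordinates of [1] can be replaced by two independent ones, or by one, with no loss in achievable decay rate. The lower bounds show what is lost when no velocity is measured or when the measured joint never reverses.

The results are local. The constructions use large gains, and we give no estimate of the region of attraction or of the sensitivity to noise.

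One natural case remains undecided. For harmonic cart motion in (9), $\nu\chi\ge0$ at all times, so Theorem 2(a) does not apply. Three measurements suffice for these motions. Whether the cart measurements alone suffice when $N\ge2$ is not settled here.

## Appendix A. Proof of Proposition 1

Put $\vartheta=\delta q_1/\nu$. Then $\sigma=\nu^2\dot\vartheta$, and in the coordinates $(q_1,\dot q_1,z)$,

$$
\delta\mathbf x-\vartheta\dot{\mathbf x}_*=(0,\ \sigma/\nu,\ \zeta).
$$

Hence $(\sigma,\zeta)$ are coordinates on the quotient. Subtracting $\vartheta$ times the differentiated nominal equations from the variational equations gives, for any $\delta u$,

$$
\dot\zeta=f_z\zeta+f_v\sigma/\nu-\dot\vartheta\dot z_*=f_z\zeta+\nu^{-2}\psi\sigma,
$$

$$
\dot\sigma=\nu(\delta\ddot q_1-\vartheta\ddot\nu)=a_v\sigma+\nu a_z\zeta+\nu a_u(\delta u-\vartheta\dot u_*).
$$

By (3), $\delta u-\vartheta\dot u_*=D_2\sigma/\nu+D_3\zeta_1$. This proves (7).

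Varying $\dot q_1$ at fixed $(q_1,z)$ changes only the first component of $M\dot q$. Therefore $e_1^{\mathsf T}f_v=(M^{-1})_{21}/(M^{-1})_{11}$, and so $a_ue_1^{\mathsf T}\psi=w$.

Suppose that $\lambda_0Z(t_0,t)\psi(t)\equiv0$ on a subinterval, with $\lambda_0\neq0$. Then $\lambda_0Z(t_0,t)\zeta$ is conserved there for every input. It defines a nonzero adjoint solution annihilating $B$ and $\dot{\mathbf x}_*$, contrary to (C).

Suppose that $a_z(t)Z(t,t_0)z_0\equiv0$ on a subinterval, with $z_0\ne0$. Then $\delta q_1=0$, $\delta z=Z(t,t_0)z_0$, $\delta u=0$ solves (2), contrary to (O1). ∎

## Appendix B. Proof of Lemma 2

Define $\mathcal R_{J'}$ in the same way for each subinterval $J'$. By analyticity, the values of $\beta$, of $\gamma$, and of the pair $(\beta,\gamma)$ have the same spans on $J'$ as on $J$. Concatenating gains gives $\mathcal R_{[t_1,t_2]}\mathcal R_{[t_0,t_1]}\subset\mathcal R_{[t_0,t_2]}$.

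Let $\mathcal S(t)$ be the set of matrices $S$ such that $\mathcal R_{[t,t']}S\subset\mathcal R_{[t,t']}$ for all $t'>t$. These are the matrices that may be inserted at time $t$, and they form a closed semigroup.

Any limit of matrices $S_\delta\in\mathcal R_{[t,t+\delta]}$ as $\delta\to0$ belongs to $\mathcal S(t)$. To see this, follow $S_\delta$ by a fixed gain on $[t+\delta,t']$ and let $\delta\to0$. In the same way, limits over $[t-\delta,t]$ may be inserted at the right end of an interval. In particular, impulses of $\kappa$ may be applied at either end.

Below, $\Psi$ denotes the transition matrix over $[t,t+\delta]$ with $\kappa=0$.

### Part (i)

Impulses produce $\Lambda=\operatorname{diag}(\lambda,I)$ for any $\lambda>0$. Define

$$
L(v)=\begin{bmatrix}1&0\\ v&I\end{bmatrix},\qquad V(\ell)=\begin{bmatrix}1&\ell\\ 0&I\end{bmatrix}.
$$

Then $\Psi=L(\delta\beta(t))\,V(\delta\gamma(t))+O(\delta^2)$. Fix $\alpha>0$. The matrix $\Lambda^{-1}\Psi\Lambda$ tends to $L(\alpha\beta(t))$ if $\lambda=\alpha/\delta$, and to $V(\alpha\gamma(t))$ if $\lambda=\delta/\alpha$. Both limits lie in $\mathcal S(t)$.

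A *word* over $J'$ is the free evolution over $J'$ with finitely many inserted factors $\Lambda$, $L(\alpha\beta(t))$ and $V(\alpha\gamma(t))$. Here $t$ is the insertion time and $\alpha$ is now any real number. We claim that words over any $J'$ are dense among matrices with positive determinant.

Divide $J'$ into steps of length $\delta$, and insert $L(-\delta\beta(t))V(-\delta\gamma(t))$ at the start of each. Every step contributes $I+O(\delta^2)$, so the identity is a limit of words over $J'$. Consequently, so is any time-ordered product of inserted factors alone.

Since $L(v)L(v')=L(v+v')$ and the $\beta(t)$ span, every $L(v)$ is a limit of words over every $J'$. The same holds for every $V(\ell)$ and every $\Lambda$, and, by subdividing $J'$, for all finite products of these matrices. The $L(v)$ and $V(\ell)$ generate $\mathrm{SL}_{m+1}(\mathbb R)$, so the claim follows.

A polynomial vanishing on $\mathcal R_J$ vanishes on all words with positive parameters $\alpha$. Its value on a word is polynomial in these parameters, so it vanishes on all words. By the claim, it is zero.

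Finally, let $\gamma\beta<0$. Take $L=L(\alpha\beta(t))$ and $V=V(\alpha'\gamma(t))$ with $\alpha,\alpha'>0$ and $\alpha\alpha'\gamma\beta=-1$. On the plane spanned by $(1,0)$ and $(0,\beta)$, the product $LV$ has trace $1$ and determinant $1$. On the complementary subspace $\{\sigma=0,\ \gamma\zeta=0\}$ it is the identity. Hence $(LV)^6=I$, and

$$
L^{-1}=V(LV)^5\in\mathcal S(t),\qquad V^{-1}=(LV)^5L\in\mathcal S(t).
$$

All words therefore belong to $\mathcal R_J$, which proves (i).

### Part (ii)

All transition matrices have determinant one. Number the blocks $(\sigma_1,\sigma_2,\zeta)$ by $1,2,3$. The cyclic structure of the system gives

$$
\Psi_{12}=\delta e+O(\delta^2),\qquad\Psi_{23}=\delta\gamma+O(\delta^2),\qquad\Psi_{31}=\delta\beta+O(\delta^2),
$$

$$
\Psi_{21}=\tfrac12\delta^2\gamma\beta+O(\delta^3),\qquad \Psi_{13},\Psi_{32}=O(\delta^2),\qquad\Psi_{ii}=I+O(\delta^3).
$$

*Step 1: scalings.* Impulses produce $E(\alpha)=I+\alpha e_2e_1^{\mathsf T}$ for all real $\alpha$. Given $\lambda\neq0$, choose

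$$
\alpha_1=\frac{\lambda-\Psi_{11}}{\Psi_{12}},\qquad \alpha_2=-\frac{\Psi_{21}+\alpha_1\Psi_{22}}{\lambda}.
$$

Both are $O(1/\delta)$. The $(1,1)$ and $(2,1)$ entries of $E(\alpha_2)\Psi E(\alpha_1)$ equal $\lambda$ and $0$, and its $(2,2)$ entry tends to $1/\lambda$. By the estimates above, the whole matrix tends to $\Lambda=\operatorname{diag}(\lambda,\lambda^{-1},I)$. The same construction works just before any given time, so $\Lambda$ may be inserted at either end of an interval.

*Step 2: further insertions.* Regard $\beta$ and $\gamma$ as supported in block 3, and write $X(\beta,\gamma)=\beta e_1^{\mathsf T}+e_2\gamma$. As $\delta\to0$,

$$
\Lambda^{-1}\Psi\Lambda\to
\begin{cases}
\exp\big(\alpha X(\beta(t),\gamma(t))\big), & \lambda=\alpha/\delta,\quad \alpha\ne0,\\
I+\alpha\, e(t)\,e_1e_2^{\mathsf T}, & \lambda=\sqrt{\delta/\alpha},\quad \alpha>0.
\end{cases}
$$

The product of the second limit with a suitable $E(\alpha')$ has order six, so its inverse also lies in $\mathcal S(t)$. Thus $\mathcal S(t)$ contains the whole group $\mathrm{SL}_2(\mathbb R)$ acting on $(\sigma_1,\sigma_2)$.

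*Step 3: reduction to a group.* These insertions cancel $\Psi$ up to $O(\delta^2)$. As in part (i), the identity belongs to every $\mathcal R_{J'}$, and so does every time-ordered product of insertions.

Let $W$ be the span of the pairs $(\beta(t),\gamma(t))$. The commutator of two matrices $X(\cdot,\cdot)$ is a multiple of $e_2e_1^{\mathsf T}$, which commutes with all of them. Their exponentials therefore multiply additively, up to a factor $E(\alpha)$. It follows that the closed semigroup $\bigcap_{J'}\mathcal R_{J'}$ contains $\mathrm{SL}_2(\mathbb R)$ and $\exp X(W)$. Hence it contains the closed group they generate. Let $\mathfrak g$ be the Lie algebra of this group.

*Step 4: the Lie algebra.* Some $(\beta,\gamma)\in W$ has $\gamma\beta\ne0$. Otherwise, polarization gives $\gamma\beta'+\gamma'\beta=0$ for all pairs in $W$. Since $W$ projects onto both factors, it would then be the graph of an isomorphism defining a nondegenerate alternating form on $\mathbb R^m$. This is impossible because $m$ is odd.

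Fix such a pair and put $X=X(\beta,\gamma)$. Then $\mathfrak g$ contains

$$
H=\big[[X,e_1e_2^{\mathsf T}],X\big]=2\beta\gamma-(\gamma\beta)\,(e_1e_1^{\mathsf T}+e_2e_2^{\mathsf T}),
$$

and

$$
[H,X(\beta',\gamma')]=X\big((\gamma\beta)\beta'+2(\gamma\beta')\beta,\ -(\gamma\beta)\gamma'-2(\gamma'\beta)\gamma\big).
$$

Taking $(\beta',\gamma')=(\beta,\gamma)$ gives $X(\beta,-\gamma)\in\mathfrak g$, so $X(\beta,0)$ and $X(0,\gamma)$ lie in $\mathfrak g$. The same formula then gives $X(\beta',-\gamma')\in\mathfrak g$ for every $(\beta',\gamma')\in W$. By the spanning assumptions, $\mathfrak g$ contains all $ve_1^{\mathsf T}$ and $e_2\ell$ with $v,\ell$ supported in block 3. Together with $\mathfrak{sl}_2$, these generate $\mathfrak{sl}_{m+2}$. ∎

## Appendix C. Proofs of Theorems 1 and 2

*Theorem 2(a).* Choose a compact interval $J$, shorter than $T$, on which $\nu\chi<0$. Use $D=D_0$ outside $J$. On $J$, replace $\zeta$ in (7) by $Z(t_0,t)\zeta$. With $D_3=0$, this gives the system of Lemma 2(i), where

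$$
\kappa=a_v+a_uD_2,\qquad\beta=\nu^{-2}Z(t_0,t)\psi,\qquad\gamma=\nu a_zZ(t,t_0),\qquad\gamma\beta=\chi/\nu<0 .
$$

The spanning assumptions hold by Proposition 1. Since $\mathcal R_J$ is closed, it contains the zero matrix. Zero is therefore a limit of transverse monodromies, and Lemma 1 gives $\varrho=0$.

At a zero of $\nu$ we have $\chi=-a_z\dot z_*$. Also $\dot\nu\ne0$ there, because $(q_1,\dot q_1)$ resolves the motion. If $\chi\neq0$ at such a zero, then $\nu\chi$ changes sign.

*Theorem 1.* Since $q_2$ alone cannot embed a loop in $\mathbb R$, we have $\nu\not\equiv0$. By analyticity, there is a short compact interval $J$ on which $\nu w\ne0$. Set $D_3=\lambda$, a constant, on $J$. Then $\beta$ is as above, while

$$
\gamma_\lambda=\nu\,(a_z+\lambda a_ue_1^{\mathsf T})Z(t,t_0),\qquad \gamma_\lambda\beta=(\chi+\lambda w)/\nu .
$$

The last expression is negative on $J$ for all large $|\lambda|$ of one sign. Choose $2n-2$ times at which the rows $\gamma_0$ are independent. The corresponding determinant for $\gamma_\lambda$ is a nonzero polynomial in $\lambda$, so we can also avoid its roots. The preceding argument now applies.

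*Theorem 2(b).* System (5) has dimension three, and $cb=\nu a_u$. Let $t_1,t_2$ be the two zeros of $\nu$. Choose times with $\tau_1<t_1<\tau_2<t_2<\tau_1+T$ and $\nu(\tau_i)\neq0$. An impulse of $k$ with area $\alpha$ contributes the factor $\exp(\alpha bc)$.

At $t_i$ this factor is $I+\alpha b_ic_i$, where $b_i=b(t_i)$, $c_i=c(t_i)$ and $c_ib_i=0$. Here $c_i\ne0$ because $\dot\nu(t_i)\ne0$. Also $b_i\neq0$, because $\dot z_*(t_i)\ne0$ means that $B$ is not parallel to $\dot{\mathbf x}_*$.

At $\tau_i$, letting $\alpha\,cb\to-\infty$ gives the rank-two projection $\Pi_i=I-bc/(cb)$. Therefore

$$
\mathcal M=G_4(I+\alpha_2b_2c_2)G_3\,\Pi_2\,G_2(I+\alpha_1b_1c_1)G_1\,\Pi_1
$$

is a limit of transverse monodromies. Here $\alpha_1,\alpha_2$ are arbitrary, and $G_1,\dots,G_4$ are any attainable transition matrices over the four successive intervals. Each interval contains a subinterval on which $\nu\neq0$. By Lemma 2(i), applied to one factor at a time, no nonzero polynomial in $(G_1,\dots,G_4)$ vanishes on all attainable quadruples.

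Consider $Q(\alpha_1)=\Pi_2G_2(I+\alpha_1b_1c_1)G_1$ as a map from $\operatorname{ran}\Pi_1$ to $\operatorname{ran}\Pi_2$, in fixed bases. Its dependence on $\alpha_1$ has rank at most one, so $\det Q=d_0+\alpha_1d_1$. If $d_1\neq0$, the choice $\alpha_1=-d_0/d_1$ gives $\operatorname{rank}\mathcal M\le1$. The trace of $\mathcal M$ is affine in $\alpha_2$, with slope

$$
d_2=c_2G_3\,Q(-d_0/d_1)\,\Pi_1G_4b_2 .
$$

If $d_2\neq0$, we can also make the trace zero. Then $\mathcal M$ is nilpotent, and Lemma 1 gives $\varrho=0$.

It remains to check that the polynomial $d_1^2d_2$ is not identically zero. Choose a basis at $t_1$ in which $c_1=e_1^{\mathsf T}$ and $b_1=e_2$. Let $G_1$ send the basis of $\operatorname{ran}\Pi_1$ to $e_1,e_3$. Let $G_2$ send $e_1$ to zero and $e_2,e_3$ to the basis of $\operatorname{ran}\Pi_2$. Then $Q=\operatorname{diag}(\alpha_1,1)$, so $d_0=0$, $d_1=1$ and $Q(0)\ne0$. Since $c_2G_3$ and $G_4b_2$ can be prescribed freely, we can arrange $d_2\neq0$. ∎

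## Appendix D. Proofs of Theorem 3 and Proposition 2

*Theorem 3.* Under $u=U(q)$, the vector field in the coordinates $(q,M\dot q)$ has divergence $-\operatorname{tr}(M^{-1}F)$. The trivial multiplier is $1$, so the transverse monodromy has determinant

$$
\Delta=\exp\Big(-\int_0^T\operatorname{tr}(M^{-1}F)\,dt\Big).
$$

Its dimension is $2n-1$, which proves (8).

Now take $y=(q_1,q_2)$ in (5), so that $\sigma=\dot q_{1*}\delta q_2-\dot q_{2*}\delta q_1$. The input $v$ does not appear in $\dot\sigma$, and its coefficient in $\ddot\sigma$ is $w$. Put $\hat c=\dot c+cA_\perp$ and $\hat b=A_\perp b-\dot b$. Then

$$
cb\equiv0,\qquad \hat cb=c\hat b=w .
$$

On a short interval $J$ where $w\ne0$, choose an analytic matrix $Y(t)$ with $2n-3$ rows and kernel $\operatorname{span}(b,\hat b)$. The quantities $\sigma_1=c\eta$, $\sigma_2=\hat c\eta$ and $\zeta=Y\eta$ are coordinates, in which $b=we_2$.

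We have $Yb=0$ and $(\dot Y+YA_\perp)b=Y\hat b=0$. Hence $\dot\zeta$ involves neither $v$ nor $\sigma_2$. Variation of constants removes the $\zeta$-term from $\dot\zeta$ and the $\sigma_2$-term from $\dot\sigma_2$. The result is the system of Lemma 2(ii), with $m=2n-3$ odd, and $\kappa$ is free because $w\ne0$.

A nonzero row annihilating all $\beta(t)$ would give a quantity conserved under every input, contrary to (C). A nonzero $\zeta_0$ with $\gamma\zeta_0\equiv0$ would give the solution $(0,0,\zeta_0)$ with $v=\sigma=0$. Its lift to (2) has $(\delta y,\delta u)=\vartheta\,(\dot y_*,\dot u_*)$, contrary to (O2).

Thus $\mathcal R_J=\mathrm{SL}_{2n-1}(\mathbb R)$. Taking $k=0$ outside $J$, every linear map with determinant $\Delta$ is a limit of transverse monodromies. Apply Lemma 1 to $\Delta^{1/(2n-1)}I$. ∎

*Proposition 2.* The coordinates in (7) are now global and periodic. Fix an admissible feedback, put $\kappa=a_v+a_uD_2$, and start from $\sigma(0)=1$, $\zeta(0)=0$. Then

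$$
a_z(t)\zeta(t)=\int_0^th(t,\tau)\frac{\sigma(\tau)}{\nu(\tau)^2}\,d\tau,\qquad \dot\sigma=\kappa\sigma+\nu a_z\zeta .
$$

As long as $\sigma>0$, the function $\sigma\exp(-\int_0^t\kappa)$ is nondecreasing. Hence $\sigma>0$ for all $t\ge0$. For $t\ge T$, the part of the integral over $[0,T]$ gives $a_z\zeta\ge c'\mu^{t/T}$ with $c'>0$. The spectral radius is therefore at least $\mu$.

Conversely, choose $D_2$ so that $\kappa=-\lambda$, and let $\lambda\to\infty$. Variation of constants in (7) shows that $\int_0^T|\sigma|\,dt$ and $\sigma(T)$ are $O(1/\lambda)$ for bounded initial data. The transverse monodromy tends to $\operatorname{diag}(0,Z(T,0))$, and Lemma 1 gives $\varrho\le\mu$. ∎

## Appendix E. Proofs of Theorems 4 and 5

*Theorem 4.* System (9) is observable from $x$, since the $s_j$ are distinct and positive and the $r_j$ are nonzero. By continuity of the observability Gramian, (O1) holds for small $\varepsilon$. Remark 1 then gives (C). In both (a) and (b), the pair $(x,\dot x)$ resolves the motion.

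By the chain rule in (6), the kernel $h$ is unchanged when $z$ is replaced by coordinates depending on $(q_1,z)$. Its first-order term in $\varepsilon$ can therefore be computed from (9), with $z=(\phi,\dot\phi)$. Define

$$
I_j^\pm(\tau)=\int_0^\infty e^{-s_jr}\,\bar\nu(\tau\pm r)\,dr .
$$

For $\dot x=\bar\nu$, the solution with periodic velocity has $\dot\phi_j=(I_j^++I_j^-)/(2s_j)$ and $\ddot\phi_j=(I_j^+-I_j^-)/2$. Hence, uniformly on compact sets,

$$
\frac{h(t,\tau)}{\varepsilon}\ \to\ \bar h(t,\tau)=\sum_j\frac{r_j}{2s_j}\Big(I_j^+(\tau)e^{s_j(t-\tau)}+I_j^-(\tau)e^{-s_j(t-\tau)}\Big). \tag{11}
$$

In particular, $\chi/\varepsilon\to\bar\chi=\sum_jr_j\dot\phi_j$. At the equilibrium, $(M^{-1})_{11}=1/m_0$ and $(M^{-1})_{21}=-1/(m_0l_1)$. It follows that $w/\varepsilon\to-\bar\chi/(K_1l_1)$.

The map $\bar\nu\mapsto\bar\chi$ multiplies the harmonic of frequency $\omega$ by

$$
\Gamma(\omega)=\sum_j\frac{r_j}{s_j^2+\omega^2}>0 .
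$$

Thus $w\not\equiv0$, and Theorem 1 gives $\varrho(x,\dot x,\theta_1)=0$ in both cases.

(a) If $\bar\chi\ne0$ at a zero of $\bar\nu$, then Theorem 2(a) applies for small $\varepsilon$. The explicit profile has zero mean and exactly two zeros, both simple, at $\sin t=(1-\sqrt3)/2$. At these zeros,

$$
\bar\chi=\Gamma(1)\sin t+\tfrac12\Gamma(2)\cos2t=\big(\Gamma(1)-\Gamma(2)\big)\sin t\neq0 .
$$

(b) Now all $I_j^\pm$ are positive, so $\bar h(t,\tau)\ge c\,e^{s_N(t-\tau)}$ for some $c>0$. We must extend (11) to unbounded $t-\tau$. Write $t-\tau=kT+r$, with $k\ge0$ an integer and $0\le r<T$. Then

$$
h(t,\tau)=a_z(\tau+r)\,Z(\tau+r,\tau)\,Z(\tau+T,\tau)^k\,\psi(\tau).
$$

For small $\varepsilon$, the matrix $Z(\tau+T,\tau)$ has a simple, strictly dominant real eigenvalue $\mu_\varepsilon\to e^{s_NT}$. The powers $\mu_\varepsilon^{-k}Z(\tau+T,\tau)^k$ converge geometrically to its spectral projection, uniformly in $\tau$ and small $\varepsilon$. This projection depends continuously on $\varepsilon$. Consequently,

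$$
\mu_\varepsilon^{-k}\,h/\varepsilon\ \to\ e^{-s_NkT}\,\bar h\ \ge c
$$

uniformly in $(k,r,\tau)$. Proposition 2 gives $\varrho(x,\dot x)=\mu_\varepsilon$.

The bound $\varrho(x,\theta_1)\ge1$ is (8) with $F=0$. Finally, a feedback $U(\dot x,\theta_1)$ preserves the translation symmetry in $x$. A constant displacement of the cart is then a periodic solution of the closed-loop variational equation. It is independent of $\dot{\mathbf x}_*$ because $\bar\nu$ is nonconstant, so $1$ is a nontrivial multiplier. ∎

*Theorem 5.* We verify the hypotheses of Theorem 2(b), omitting the subscript $*$.

To prove (O1), let $\delta x\equiv0$ and $\delta u\equiv0$. The first equation in (10) is $\frac{d^2}{dt^2}(2x+\sin\theta)=u$, so $\delta\theta=(c_0+c_1t)\sec\theta$. The second equation gives

$$
\delta\ddot\theta=\big(g\sec\theta-\ddot\theta\tan\theta\big)\,\delta\theta . \tag{12}
$$

If $\delta\theta\not\equiv0$, then $\sec\theta$ solves (12). This is immediate when $c_1=0$, and otherwise follows by considering $\delta\theta(t+T)-\delta\theta(t)$. At a maximum of $|\theta|$, however, the second derivative of $\sec\theta$ is nonpositive and the coefficient in (12) is positive. This contradiction proves (O1), and Remark 1 gives (C).

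At the maximum and at the minimum of $x$ we have $\dot z=(\dot\theta,\ g\sin\theta)$. We show that this is nonzero at the maximum; the minimum is symmetric. Put $R=x+\int_0^\theta\sec\varphi\,d\varphi$. By (10),

$$
\ddot R=\big(g+\dot\theta^2\sec\theta\big)\tan\theta .
$$

At a maximum of $R$ this forces $\theta\le0$, and so $\max R\le\max x$.

Suppose that $\theta=\dot\theta=0$ at the time $t_1$ when $x$ is maximal. Then $R(t_1)=\max x$, so $R$ is also maximal at $t_1$. Since $(x,\dot x)$ resolves the motion, $\ddot x(t_1)<0$, and hence $\ddot\theta(t_1)=-\ddot x(t_1)>0$. Thus $\theta>0$ and $\ddot R>0$ in a punctured neighbourhood of $t_1$, which contradicts the maximality of $R(t_1)$. ∎
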